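# Consistent Linear Model Selection over an Arbitrary Candidate Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the penalty that penalized least squares needs when the candidate class and the design are both arbitrary and the errors are heavy tailed. Mark each covariate independently with probability $\delta$, and let $D_n(\delta)$ be the expected largest proportion of marked covariates in a candidate model. For $q>1$, a diverging penalty $\lambda_n$ gives consistent selection for all designs and all errors with $\int_0^\infty P(|e_1|>t)^{1/(2q)}dt<\infty$ if and only if $\sup_\delta \delta^{-1/q}D_n(\delta)=O(\lambda_n)$. The proof rests on a comparison inequality that removes the design from the problem.

**Key Words:** Collinearity; Comparison Inequality; Heavy Tails; Linear Model.

## 1 Introduction

Suppose that a vector of responses satisfies

$$\mathbf y=\boldsymbol\mu_n+\mathbf e, \tag{1}$$

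where $\boldsymbol\mu_n\in\mathbb R^n$ is unknown and the errors $e_1,\dots,e_n$ are i.i.d. with mean 0 and variance $\sigma^2\in(0,\infty)$. The covariates are the columns of a nonrandom $n\times p_n$ matrix $\mathbf X_n$. A model is a nonempty set $\alpha\subset\{1,\dots,p_n\}$, and $\mathbf M(\alpha)$ is the orthogonal projection onto the span of the columns in $\alpha$. Given a class $\mathcal A_n$ of candidate models and a variance estimator $\hat\sigma^2$, let $\hat\alpha_n$ minimize

$$T_n(\alpha)=\|\mathbf y-\mathbf M(\alpha)\mathbf y\|^2+\lambda_n\hat\sigma^2|\alpha| \tag{2}$$

over $\mathcal A_n$. With $\alpha_n^c$ denoting the smallest correct candidate, the selection is consistent if

$$P(\hat\alpha_n=\alpha_n^c)\to1. \tag{3}$$

How fast must $\lambda_n$ grow for (3) to hold? Most answers count models. Shao (1997) and Baraud (2000) add moment bounds over the class, which justifies a slowly growing penalty when there are polynomially many models of each size. Exponentially large classes are handled through code lengths, by Birgé and Massart (2001) for normal errors and by Zhang, Liu and Yang (2026) for sub-Weibull errors and correlated designs. For selection among all subsets with $2q$ error moments, Kim, Kwon and Choi (2012) use a penalty of larger order than $p_n^{1/q}$, together with eigenvalue conditions on the design.

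Zhao and Kulasekera (2006) (ZK hereafter) count covariates instead. Let $u_k$ be the number of covariates that occur in models of size at most $k$. For every design, they show that overfitting is avoided under a finite variance if

$$\sum_k (u_k-u_{k-1})/k=o(\lambda_n). \tag{4}$$

They also show that $\lambda_n\to\infty$ is enough if $u_k=O(k)$ and the errors have four moments.

In this article we give a necessary and sufficient condition on $\lambda_n$ that applies to every candidate class (Theorem 4). It covers each polynomial tail class beyond the second moment, and also Weibull-type classes. The number of moments required turns out to depend on the geometry of the class. Every diverging penalty works for hierarchical polynomial models in $d$ variables under $2+\epsilon$ moments. For connected regions of a $d$-dimensional grid the threshold is $2d$ moments, and for rooted subtrees no finite number is enough.

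When $\mathbf X_n$ consists of coordinate vectors, $\|\mathbf M(\alpha)\mathbf e\|^2=\sum_{j\in\alpha}e_j^2$. Maxima of such sums are well studied, for instance as greedy lattice animals (Cox et al., 1993; Martin, 2002). Collinearity destroys this additive form. Our main tool, Theorem 1, restores it at the cost of a numerical constant, whatever the design and the class. It is in the spirit of Šidák's (1967) inequality, which treats normal errors and models of size one.

The results are stated in Section 2 and proved in the Appendix.

## 2 Main Results

The first two assumptions describe the setting of ZK.

**Assumption 1.** $\lambda_n\to\infty$, $\alpha_n^c\in\mathcal A_n$, and $r_n=|\alpha_n^c|$ is bounded.

**Assumption 2.** $\hat\sigma^2\to\sigma^2$ in probability, $\mathbf M(\alpha_n^c)\boldsymbol\mu_n=\boldsymbol\mu_n$, and

$$\lambda_n^{-1}\min\{\|\boldsymbol\mu_n-\mathbf M(\alpha)\boldsymbol\mu_n\|^2:\ \alpha\in\mathcal A_n,\ |\alpha|\le r_n,\ \alpha\ne\alpha_n^c\}\to\infty .$$

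The last requirement is condition (9) of ZK. A known variance, $\hat\sigma^2=\sigma^2$, is allowed. We measure tails by

$$\|e_1\|_\phi=\int_0^\infty\phi\big(P(|e_1|>t)\big)\,dt .$$

**Assumption 3.** $\phi$ is nondecreasing on $[0,1]$, with $\phi(0)=0$ and $\phi(1)=1$. For some $\gamma\in(0,1)$, the ratio $\phi(u)^2/u^\gamma$ is nonincreasing on $(0,1]$. For some $K$, $\sum_{l\ge1}\phi(u^l)^2\le K\phi(u)^2$ whenever $u\le1/2$.

The main case is $\phi(u)=u^{1/(2q)}$ with $q>1$, where one may take $K=2q$. Then $\|e_1\|_\phi$ is the Lorentz norm used in multiplier inequalities (Han and Wellner, 2019). It is finite if $e_1$ has more than $2q$ moments, and it bounds $(E|e_1|^{2q})^{1/(2q)}$. Weibull-type tails correspond to $\phi(u)=\{1+\log(1/u)/(4\theta)\}^{-\theta}$ with $\theta>1/2$.

We begin with finite sample results. Let $\mathcal A$ be any class of models in $\{1,\dots,p\}$. For a vector $a$, write $a(\alpha)=\sum_{j\in\alpha}a_j$.

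**Theorem 1.** *Let $0<\delta\le1/2$, and let $e_1,\dots,e_n$ be independent with $Ee_i=0$, $|e_i|\le1$ and $Ee_i^2\le2\delta$. Let $G_1,G_2,\dots$ be independent geometric variables with $P(G_j\ge l)=\delta^l$, $l=0,1,\dots$. For each $\alpha\in\mathcal A$, let $f_\alpha:[0,\infty)\to[0,\infty)$ be nondecreasing and convex. Then, for every $n\times p$ design,*

$$E\max_{\alpha\in\mathcal A}f_\alpha\big(\|\mathbf M(\alpha)\mathbf e\|^2/16\big)\le E\max_{\alpha\in\mathcal A}f_\alpha\big(G(\alpha)\big).$$

The right side involves neither the design nor $n$. No rank, eigenvalue or leverage condition is imposed.

Let $W_\delta$ be a random set that contains each $j\le p$ independently with probability $\delta$. Given weights $c_\alpha>0$, define

$$D(\delta)=E\max_{\alpha\in\mathcal A}\frac{|\alpha\cap W_\delta|}{c_\alpha},\qquad \Lambda=\sup_{0<\delta\le1}\frac{D(\delta)}{\phi(\delta)^2},\qquad R=\max_{\alpha\in\mathcal A}\frac{\|\mathbf M(\alpha)\mathbf e\|^2}{c_\alpha}.$$

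Thus $R$ is the smallest multiple of the penalty $c_\alpha$ that dominates the noise fitted by every model.

**Theorem 2.** *For every design and all i.i.d. errors with mean zero,*

$$(ER)^{1/2}\le8\int_0^\infty\Big\{\sum_{l\ge1}D(\delta_t^{\,l})\Big\}^{1/2}dt,\qquad \delta_t=\tfrac12P(|e_1|>t). \tag{5}$$

*Under Assumption 3,*

$$\Lambda\le\sup ER\le64K\Lambda, \tag{6}$$

*where the supremum is over all $n$, all $n\times p$ designs and all mean zero error laws with $\|e_1\|_\phi\le1$.*

From now on $c_\alpha=|\alpha|$, and $D_n$, $\Lambda_n$ refer to $\mathcal A_n$. Then $\delta\le D(\delta)\le\min(1,p\delta)$ and $1\le\Lambda\le p$. A large mean does not by itself cause inconsistency, so we also need a lower bound in probability.

**Lemma 3.** *Under Assumption 3 there is $\kappa>0$, depending only on $\gamma$, such that every class $\mathcal A$ has a $\delta\in(0,1]$ with*

$$P\Big(\max_{\alpha\in\mathcal A}|\alpha\cap W_\delta|/|\alpha|\ge\kappa\Lambda\phi(\delta)^2\Big)>1/2 .$$

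**Theorem 4.** *Suppose that Assumptions 1 and 3 hold and $p_n\le n$. The following are equivalent.*

*(a) $\Lambda_n=O(\lambda_n)$.*

*(b) Consistency (3) holds for every error law with $\|e_1\|_\phi<\infty$ and all sequences $\mathbf X_n,\boldsymbol\mu_n,\hat\sigma^2$ that satisfy Assumption 2.*

*(c) Statement (b) holds for designs with orthonormal columns.*

*The implication from (a) to (b) does not require $p_n\le n$.*

**Remark 1.** Let $k_j$ be the size of the smallest model containing $j$, with $k_j=\infty$ if there is none. Then

$$D(\delta)\le\delta\sum_j1/k_j, \tag{7}$$

and the ratio of the two sides tends to one as $\delta\to0$. The sum in (7) equals the sum in (4). So the quantity of ZK is the slope of $D$ at the origin, and Theorem 4 shows that beyond two moments the whole curve matters. Their further conditions on the class and on the incorrect models (their Assumption 3 and condition (8)) are not needed here.

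**Remark 2.** Take $\phi(u)=u^{1/(2q)}$. If (a) holds, any moment of order above $2q$ gives consistency. If (a) fails, some law with $2q$ finite moments gives inconsistency. Theorem 4 therefore determines the critical number of moments, above two, for every class and every diverging penalty.

The equivalence concerns a whole tail class. For one prescribed law, the proof shows that (3) holds whenever the right side of (5) is $o(\lambda_n^{1/2})$. For example, if $P(|e_1|>t)=O(t^{-2q})$, the bound $D(\delta)\le\min(\Lambda\delta^{1/q},p\delta)$ shows that $\Lambda_n\log^2(2p_n)=o(\lambda_n)$ suffices. We do not claim the exact threshold for each individual law.

The same quantity governs prediction when no candidate is correct.

**Corollary 5.** *Suppose that Assumption 3 holds, and let $\tilde\alpha$ minimize $\|\mathbf y-\mathbf M(\alpha)\mathbf y\|^2+\lambda|\alpha|$ over $\mathcal A$, where $\lambda>0$. For every design and every mean $\boldsymbol\mu$, with probability at least $1-512K\Lambda\|e_1\|_\phi^2/\lambda$,*

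$$\|\boldsymbol\mu-\mathbf M(\tilde\alpha)\mathbf y\|^2\le\min_{\beta\in\mathcal A}\big\{3\|\boldsymbol\mu-\mathbf M(\beta)\boldsymbol\mu\|^2+4\lambda|\beta|\big\}.$$

The next lemma is convenient for evaluating $\Lambda$. It abstracts the coarse-graining argument of Cox et al. (1993) and Martin (2002).

**Lemma 6.** *Let $a\ge1$ and $\rho>1$. Suppose that for all integers $1\le l\le k$ there are at most $\exp(al)$ sets, each of size at most $al(k/l)^\rho$, such that every model of size at most $k$ lies in one of them. Then $D(\delta)\le C\delta^{1/\rho}$, where $C$ depends only on $a$ and $\rho$.*

In the examples $\phi(u)=u^{1/(2q)}$ with $q>1$, the dimension $d$ is fixed, and $N$ may grow with $n$.

**Example 1.** Index the covariates by $\{1,\dots,N\}^d$, as for monomials in $d$ variables. Let the candidates be the sets that contain, with each index, all coordinatewise smaller ones. The case $d=1$ gives nested models. For $d\ge2$ the number of models of size $k$ is superpolynomial and $u_k/k$ is unbounded.

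Partition the index set into dyadic boxes $\prod_m[2^{s_m},2^{s_m+1})$. If a box meets a model of size at most $k$, its lowest corner belongs to the model, so the box has at most $k$ points. There are at most $J=(1+\log_2k)^d$ such boxes.

If $l\ge J$, cover each model by the boxes that it meets. This gives at most $2^J$ sets. Each has at most $2^dk$ points, because $i\mapsto\lceil i/2\rceil$ maps it into the model. If $l<J$, use the union of all these boxes. Its size is at most $Jk\le al(k/l)^q$ once $a\ge\sup_kJ^q/k^{q-1}$.

Lemma 6 with $\rho=q$ shows that $\Lambda_n$ is bounded for every $q>1$. Hence every $\lambda_n\to\infty$ is consistent under $2+\epsilon$ moments, on every design.

**Example 2.** Let $d\ge2$, and let the candidates be the connected subsets of the grid $\{1,\dots,N\}^d$ that contain $(1,\dots,1)$. We claim that

$$\Lambda_n\asymp\max(1,N^{d/q-1}). \tag{8}$$

Put $h=\lceil k/l\rceil$ and tile the grid by cubes of side $h$. A model of size at most $k$ is covered by a walk of $2lh$ steps from the corner, with pauses allowed. Record the cube occupied at every $h$th step. Successive cubes coincide or touch, so there are at most $3^{2dl}$ records. The recorded cubes and their neighbours contain the model and have at most $(2l+1)(3h)^d$ points. Lemma 6 therefore gives $D(\delta)\le C\delta^{1/d}$.

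By (7) we also have $D(\delta)\le d\delta N^{d-1}$, and the two bounds give the upper half of (8). Every site belongs to a model of size at most $dN$, so $D(N^{-d})\ge1/(2dN)$. This gives the lower half.

Thus, when $N\to\infty$, all diverging penalties are consistent exactly when $q\ge d$. The same bounds apply to the class in Example 2 of ZK, with $N$ variables of $N$ orders each, which is a subclass for $d=2$. There (4) asks for $\lambda_n/N\to\infty$. The exact requirement is $\lambda_n\ge cN^{2/q-1}$ for some $c>0$ when $1<q<2$, and divergence alone when $q\ge2$.

**Example 3.** Every class has $\Lambda_n\le p_n^{1/q}$. Taking $\delta=1/p_n$ shows that this order is attained by the class of all subsets. For the rooted subtrees of a complete binary tree, the same choice gives

$$\Lambda_n\ge p_n^{1/q}/\{2\log_2(p_n+1)\}.$$

There are at most $4^k$ such subtrees of size $k$. This class and that of Example 2 both grow exponentially in $k$, yet they need very different penalties.

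## 3 Appendix

**Proof of Theorem 1**

We encode $\mathbf e$ in a random polynomial whose covariance is a multiple of the identity in each degree. The design then enters only through the dimensions of certain spaces of polynomials, and collinearity does not affect dimensions. The inner product is that of Bargmann (1961). The covariance is the thermal state of quantum optics (Glauber, 1963), and the operator $H$ below is a supremum in the spectral order of Olson (1971).

Assume first that the columns $x_1,\dots,x_p$ are linearly independent, and extend them to a basis $x_1,\dots,x_n$ of $\mathbb R^n$.

*Step 1: polynomials.* Give the real polynomials in $z=(z_1,\dots,z_n)$ the inner product $\langle\psi,\chi\rangle=E\,\psi(\zeta)\overline{\chi(\zeta)}$, where $\zeta$ is a standard complex normal vector. The monomials $z^a/\sqrt{a!}$, $a\in\{0,1,\dots\}^n$, form an orthonormal basis. By rotation invariance, so do the corresponding monomials in any other orthonormal coordinates.

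Let $\mathcal P_m$ be the space of homogeneous polynomials of degree $m$. These spaces are mutually orthogonal. For a polynomial $\psi$, let $u(\psi)\in\mathbb R^n$ have components $\langle\partial\psi/\partial z_i,\psi\rangle$.

*Step 2: one operator dominates all models.* Put $F(a)=\max_\alpha f_\alpha(a(\alpha))$ and $\ell^a=\prod_{j\le n}(x_j'z)^{a_j}$. The $\ell^a$ with $|a|=\sum_j a_j=m$ form a basis of $\mathcal P_m$, in general not an orthogonal one.

On each $\mathcal P_m$, let $\Pi_t$ be the orthogonal projection onto the span of those $\ell^a$ with $F(a)>t$, and set $H=\int_0^\infty\Pi_t\,dt$. The trace of a projection is its rank, so

$$\operatorname{tr}(H|_{\mathcal P_m})=\sum_{|a|=m}F(a). \tag{9}$$

We claim that every polynomial $\psi$ of norm one satisfies

$$\max_\alpha f_\alpha\big(\|\mathbf M(\alpha)u(\psi)\|^2\big)\le\langle H\psi,\psi\rangle. \tag{10}$$

Fix $\alpha$ and let $k=|\alpha|$. Choose an orthonormal basis $v_1,\dots,v_n$ of $\mathbb R^n$ whose first $k$ members span the columns in $\alpha$. Put $w_i=v_i'z$ and write $\psi=\sum_b\eta_bw^b/\sqrt{b!}$, so that $\sum_b\eta_b^2=1$. Let $s(b)=b_1+\dots+b_k$.

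Each of $w_1,\dots,w_k$ is a linear combination of the forms $x_j'z$ with $j\in\alpha$. Hence $w^b$ is a linear combination of polynomials $\ell^a$ with $a(\alpha)\ge s(b)$. Since $f_\alpha$ is nondecreasing, $w^b$ lies in the range of $\Pi_t$ whenever $f_\alpha(s(b))>t$. Bessel's and Jensen's inequalities give

$$\langle H\psi,\psi\rangle=\int_0^\infty\|\Pi_t\psi\|^2dt\ge\sum_b\eta_b^2f_\alpha(s(b))\ge f_\alpha\Big(\sum_b\eta_b^2s(b)\Big).$$

By the Cauchy–Schwarz inequality,

$$\sum_b\eta_b^2s(b)=\sum_{i\le k}\Big\|\frac{\partial\psi}{\partial w_i}\Big\|^2\ge\sum_{i\le k}\Big\langle\frac{\partial\psi}{\partial w_i},\psi\Big\rangle^2=\sum_{i\le k}\big(v_i'u(\psi)\big)^2=\|\mathbf M(\alpha)u(\psi)\|^2 .$$

This proves (10).

*Step 3: encoding the errors.* Let $\pi_l=(1-\delta)\delta^l$ and $\sigma_i^2=Ee_i^2$, and define

$$Q_i=\begin{pmatrix}\pi_0-(e_i^2-\sigma_i^2)/4& e_i/4\\ e_i/4&\pi_1+(e_i^2-\sigma_i^2)/4\end{pmatrix}.$$

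The first diagonal entry is at least $1/4$. The second is at least $e_i^2/4$, because $\pi_1\ge\delta/2\ge\sigma_i^2/4$. So $Q_i$ is positive semi-definite. Its trace is $\pi_0+\pi_1$, and $EQ_i=\operatorname{diag}(\pi_0,\pi_1)$.

Given $\mathbf e$, choose polynomials $\psi_i=\sum_l\xi_{il}z_i^l/\sqrt{l!}$ of norm one, independently over $i$, as follows.

- For each $l\ge2$, take $\psi_i=z_i^l/\sqrt{l!}$ with probability $\pi_l$.
- For each of two orthonormal eigenvectors $(\xi_0,\xi_1)$ of $Q_i$, take $\psi_i=\xi_0+\xi_1z_i$ with probability equal to its eigenvalue.

The pairs $(e_i,\psi_i)$ are independent, and

$$E(\xi_{i0}\xi_{i1}\mid\mathbf e)=e_i/4,\qquad E\,\xi_{il}\xi_{il'}=\pi_l1\{l=l'\}.$$

Let $\psi=\prod_i\psi_i$. It has norm one, and the $i$th component of $u(\psi)$ is $\xi_{i0}\xi_{i1}$. Thus $E(u(\psi)\mid\mathbf e)=\mathbf e/4$.

In the basis $z^a/\sqrt{a!}$, the coefficients $\xi_a=\prod_i\xi_{ia_i}$ of $\psi$ satisfy $E\xi_a\xi_b=(1-\delta)^n\delta^{|a|}1\{a=b\}$. Since $H$ is positive semi-definite and preserves each $\mathcal P_m$, (9) yields

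$$E\langle H\psi,\psi\rangle=\sum_m(1-\delta)^n\delta^m\operatorname{tr}(H|_{\mathcal P_m})=\sum_a(1-\delta)^n\delta^{|a|}F(a)=EF(G).$$

The function $u\mapsto\max_\alpha f_\alpha(\|\mathbf M(\alpha)u\|^2)$ is convex. Conditional Jensen's inequality and (10) now give the theorem for independent columns.

*Step 4: general designs.* Append the rows $\tau\mathbf I_p$ to $\mathbf X$ and $p$ zeros to $\mathbf e$. The enlarged design has independent columns, and the enlarged errors satisfy the hypotheses. For any coefficient vector $b$ supported on $\alpha$, the enlarged squared projection is at least $2\mathbf e'\mathbf Xb-\|\mathbf Xb\|^2-\tau^2\|b\|^2$. Choose $b$ with $\mathbf Xb=\mathbf M(\alpha)\mathbf e$. The lower limit as $\tau\to0$ is then at least $\|\mathbf M(\alpha)\mathbf e\|^2$, and Fatou's lemma completes the proof. $\square$

**Proof of Theorem 2**

We slice the errors into layers, as is done for multiplier inequalities. Let $e_i^t$ be $\operatorname{sgn}(e_i)1\{|e_i|>t\}$ minus its mean. Since $Ee_i=0$, we have $\mathbf e=\int_0^\infty\mathbf e^t\,dt$.

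If $\delta_t=0$, then $\mathbf e^t=0$. Otherwise $\mathbf e^t/2$ satisfies the hypotheses of Theorem 1 with $\delta=\delta_t$. Now $G_j=\sum_{l\ge1}1\{G_j\ge l\}$, and $\{j\le p:G_j\ge l\}$ is distributed as $W_{\delta^l}$. Taking $f_\alpha(x)=x/c_\alpha$, we obtain

$$E\max_\alpha\frac{\|\mathbf M(\alpha)\mathbf e^t\|^2}{c_\alpha}\le64\,E\max_\alpha\frac{G(\alpha)}{c_\alpha}\le64\sum_{l\ge1}D(\delta_t^{\,l}).$$

As $R^{1/2}$ is a seminorm of $\mathbf e$, Minkowski's integral inequality gives (5).

By Assumption 3, $\sum_lD(\delta_t^{\,l})\le K\Lambda\phi(\delta_t)^2$. Hence

$$ER\le64K\Lambda\|e_1\|_\phi^2, \tag{11}$$

which is the upper bound in (6).

For the lower bound take $\mathbf X=\mathbf I_p$. Let $e_1=\pm1/\phi(\delta)$ with probability $\delta/2$ each, and $e_1=0$ otherwise. Then $\|e_1\|_\phi=1$ and $ER=D(\delta)/\phi(\delta)^2$. $\square$

**Proof of Lemma 3**

Let $L>0$ and $g(\delta)=L\phi(\delta)^2$. Suppose that

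$$P\big(|\alpha\cap W_\delta|\ge g(\delta)|\alpha|\text{ for some }\alpha\big)\le1/2\quad\text{for all }\delta\in(0,1]. \tag{12}$$

We show that $\Lambda\le C_\gamma L$, where $C_\gamma=4+2^\gamma/(1-2^{\gamma-1})$. The lemma follows with $\kappa=1/(2C_\gamma)$. Fix $\delta$. Call $\alpha$ small if $g(\delta)|\alpha|\le1$, and large otherwise.

*Small models.* For $0<u\le1$, let $U(u)=\{j:k_jg(u)\le1\}$. If $W_u$ meets $U(u)$, the event in (12) occurs at $u$. So $\exp(-u|U(u)|)\ge1/2$ and $|U(u)|<1/u$. In particular, $U(1)$ is empty.

Put $t_s=\min(2^s\delta,1)$. If $j\in U(t_s)\setminus U(t_{s+1})$, then $t_s=2^s\delta$ and

$$1/k_j<g(t_{s+1})\le2^{\gamma(s+1)}g(\delta).$$

Small models lie in $U(\delta)$, so their contribution to $D(\delta)$ is at most

$$\delta\sum_{j\in U(\delta)}1/k_j\le g(\delta)\sum_{s\ge0}2^{-s}2^{\gamma(s+1)}=(C_\gamma-4)g(\delta).$$

*Large models.* Let $m_\alpha=\lceil g(\delta)|\alpha|\rceil\le2g(\delta)|\alpha|$, and let $E_l$ be the event that $|\alpha\cap W_\delta|\ge lm_\alpha$ for some large $\alpha$. By (12), $P(E_1)\le1/2$.

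We use the stopping argument of Hoffmann-Jørgensen (1974). Reveal the marks in order, and stop when some large $\alpha$ first has $m_\alpha$ marks. At that time every large $\beta$ has at most $m_\beta$ marks. For $E_{l+1}$ to occur, the remaining marks must therefore produce $E_l$ by themselves. By independence, $P(E_{l+1})\le P(E_1)P(E_l)$, so $P(E_l)\le2^{-l}$.

It follows that $E\max_{\alpha\text{ large}}|\alpha\cap W_\delta|/m_\alpha\le2$, and the large models contribute at most $4g(\delta)$. Thus $D(\delta)\le C_\gamma g(\delta)$, as required. $\square$

**Proof of Theorem 4**

For a fixed model $\beta$,

$$\frac{|(\alpha\cup\beta)\cap W_\delta|}{|\alpha\cup\beta|}\le\frac{|\alpha\cap W_\delta|}{|\alpha|}+\frac{|\beta\cap W_\delta|}{|\beta|}. \tag{13}$$

So replacing $\mathcal A$ by $\{\alpha\cup\beta:\alpha\in\mathcal A\}$ at most doubles $D$.

*(a) implies (b).* Let

$$R_n=\max_{\alpha\in\mathcal A_n}\|\mathbf M(\alpha\cup\alpha_n^c)\mathbf e\|^2/|\alpha\cup\alpha_n^c| .$$

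By (5) and (13),

$$(ER_n/\lambda_n)^{1/2}\le8\int_0^\infty\Big\{2\sum_lD_n(\delta_t^{\,l})/\lambda_n\Big\}^{1/2}dt .$$

For each $u$ we have $D_n(u)/\lambda_n\le1/\lambda_n\to0$, and (a) gives $D_n(u)/\lambda_n\le C\phi(u)^2$. By Assumption 3 and $\|e_1\|_\phi<\infty$, dominated convergence applies first to the sum and then to the integral. Hence $R_n=o_P(\lambda_n)$.

For $\alpha\in\mathcal A_n$ put $\beta=\alpha\cup\alpha_n^c$. Then

$$T_n(\alpha)-T_n(\alpha_n^c)=\|(\mathbf M(\beta)-\mathbf M(\alpha))\mathbf y\|^2-\|(\mathbf M(\beta)-\mathbf M(\alpha_n^c))\mathbf e\|^2+\lambda_n\hat\sigma^2(|\alpha|-r_n).$$

If $|\alpha|>r_n$, then $|\beta|\le(2r_n+1)(|\alpha|-r_n)$, and the difference is at least

$$(|\alpha|-r_n)\{\lambda_n\hat\sigma^2-(2r_n+1)R_n\}.$$

If $|\alpha|\le r_n$ and $\alpha\ne\alpha_n^c$, then $|\beta|\le2r_n$. Using $\mathbf M(\beta)\boldsymbol\mu_n=\boldsymbol\mu_n$ and $\|v+w\|^2\ge\|v\|^2/2-\|w\|^2$, we see that the difference is at least

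$$\tfrac12\|\boldsymbol\mu_n-\mathbf M(\alpha)\boldsymbol\mu_n\|^2-4r_nR_n-r_n\lambda_n\hat\sigma^2 .$$

By Assumptions 1 and 2, these bounds are positive for all $\alpha\neq\alpha_n^c$ simultaneously, with probability tending to one.

Clearly (b) implies (c).

*(c) implies (a).* Suppose that (a) fails. Choose $n_1<n_2<\cdots$ with $\kappa\Lambda_{n_l}\ge8^l\lambda_{n_l}$, and let $\epsilon_l$ be the value of $\delta$ that Lemma 3 gives for $\mathcal A_{n_l}$. Let $B_1,B_2,\dots$ be independent Bernoulli variables with means $\epsilon_l$. Take the errors to be symmetric, with $|e_1|$ distributed as

$$\sup_l\,2^{-l}B_l/\phi(\epsilon_l).$$

Since $\phi(u)/u$ is nonincreasing, $\phi(\min(1,\sum_lt_l))\le\sum_l\phi(t_l)$ for all $t_l\in[0,1]$. A union bound therefore gives $\|e_1\|_\phi\le\sum_l2^{-l}=1$. As $\phi(u)\ge u^{1/2}$, the variance is finite, and it is clearly positive.

Let $\mathbf X_n$ consist of the first $p_n$ coordinate vectors. For $n_l\le n<n_{l+1}$, let $\boldsymbol\mu_n$ equal $(l\lambda_n)^{1/2}$ on $\alpha_n^c$ and zero elsewhere. Assumption 2 then holds with any consistent $\hat\sigma^2$.

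Take $n=n_l$. By Lemma 3, with probability greater than $1/2$ some $\alpha\in\mathcal A_n$ satisfies

$$\sum_{j\in\alpha}e_j^2\ge4^{-l}\kappa\Lambda_n|\alpha|\ge2^l\lambda_n|\alpha| .$$

For this $\alpha$,

$$T_n(\alpha_n^c)-T_n(\alpha)\ge(2^l-\hat\sigma^2)\lambda_n|\alpha|-\sum_{j\in\alpha_n^c}(e_j^2+y_j^2).$$

The last sum is $O_P(l\lambda_n)$ and does not depend on $\alpha$. Hence $\limsup_lP(\hat\alpha_{n_l}=\alpha_{n_l}^c)\le1/2$, and (c) fails. $\square$

**Proof of Corollary 5**

Let $\beta$ attain the minimum. By (11), (13) and Markov's inequality, with the stated probability

$$4\|\mathbf M(\alpha\cup\beta)\mathbf e\|^2\le\lambda(|\alpha|+|\beta|)\quad\text{for all }\alpha\in\mathcal A .$$

Put $A=\|\boldsymbol\mu-\mathbf M(\tilde\alpha)\mathbf y\|$, $B=\|\boldsymbol\mu-\mathbf M(\beta)\boldsymbol\mu\|$ and $Z=\|\mathbf M(\tilde\alpha\cup\beta)\mathbf e\|$. The criterion at $\tilde\alpha$ is at most $\|\mathbf y-\mathbf M(\beta)\boldsymbol\mu\|^2+\lambda|\beta|$. Expanding both squares gives

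$$A^2+\lambda|\tilde\alpha|\le B^2+\lambda|\beta|+2Z(A+B)\le B^2+\lambda|\beta|+4Z^2+(A^2+B^2)/2 .$$

On the above event this yields $A^2\le3B^2+4\lambda|\beta|$. $\square$

**Proof of Lemma 6**

Let $\eta=\delta^{1/\rho}$, let $k$ run over the powers of two, and put $Y_k=\max_{|\alpha|\le k}|\alpha\cap W_\delta|$, with $Y_k=0$ if there is no such model. Then $D(\delta)\le2E\max_kY_k/k$.

If $k\eta\le1$, the hypothesis with $l=1$ gives $EY_k/k\le a\exp(a)\delta k^{\rho-1}$. These terms sum to at most $C\delta\eta^{1-\rho}=C\eta$.

If $k\eta>1$, take $l=\lceil k\eta\rceil\le2k\eta$. Each covering set $V$ has $\delta|V|\le al$, so $E\exp|V\cap W_\delta|\le\exp(2al)$. Hence $E\exp Y_k\le\exp(3al)$, and so $E(Y_k-6ak\eta)_+\le1$. Therefore

$$E\max_{k>1/\eta}Y_k/k\le6a\eta+\sum_{k>1/\eta}1/k\le(6a+2)\eta .\qquad\square$$

## Reference

BARAUD, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117** 467-493.

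BARGMANN, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* **14** 187-214.

BIRGÉ, L. and MASSART, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203-268.

COX, J. T., GANDOLFI, A., GRIFFIN, P. S. and KESTEN, H. (1993). Greedy lattice animals I: Upper bounds. *Ann. Appl. Probab.* **3** 1151-1169.

GLAUBER, R. J. (1963). Coherent and incoherent states of the radiation field. *Phys. Rev.* **131** 2766-2788.

HAN, Q. and WELLNER, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47** 2286-2319.

HOFFMANN-JØRGENSEN, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52** 159-186.

KIM, Y., KWON, S. and CHOI, H. (2012). Consistent model selection criteria on high dimensions. *J. Mach. Learn. Res.* **13** 1037-1057.

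MARTIN, J. B. (2002). Linear growth for greedy lattice animals. *Stochastic Process. Appl.* **98** 43-66.

OLSON, M. P. (1971). The selfadjoint operators of a von Neumann algebra form a conditionally complete lattice. *Proc. Amer. Math. Soc.* **28** 537-544.

SHAO, J. (1997). An asymptotic theory for linear model selection. *Statistica Sinica* **7** 221-264.

ŠIDÁK, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** 626-633.

ZHANG, Y., LIU, W. and YANG, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

ZHAO, M. and KULASEKERA, K. B. (2006). Consistent linear model selection. *Statist. Probab. Lett.* **76** 520-530.
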